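# Do Risk Aversion and Preference Saturation Multiply? Sharp Exponential Rates for Iterated CVaR RL with Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated CVaR reinforcement learning (RL) from Bradley–Terry comparisons faces two obstacles that are exponential in the horizon $H$. At risk level $\alpha$, the trajectories that determine the objective can have probability $\alpha^{H-1}$, and a comparison of very different trajectories carries information of order $e^{-H}$. The known regret bound pays for the product. We show that whether the product is necessary depends on what each new trajectory is compared with. Up to polynomial factors, the minimax cost of learning the reward over many episodes $K$ is $\sqrt{b^HK}$. The base $b$ is $e/\alpha$ for a fixed benchmark, $\min\{e/\alpha,\max\{e,\alpha^{-2}\}\}$ for two fresh rollouts, $\max\{e,1/\alpha\}$ if stored trajectories can be matched once, and $e$ if they can be reused. One algorithm attains all four rates under general function approximation, and it plans using only linear optimization over the reward confidence set.

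## 1 Introduction

Iterated Conditional Value-at-Risk (CVaR) evaluates a policy by the worst $\alpha$-fraction of outcomes at every transition [2]. Chen, Du, Hu, Wang, Wu and Huang [1] combined this objective with human feedback. Their algorithm ICVaR-HF compares each new trajectory with one benchmark trajectory $\tau_0$. The reward term of their regret bound is $\widetilde O(\sqrt{H^3\alpha^{-(H+1)}m^{-1}D_RK})$, where $D_R$ measures the reward class and $m$ is the least slope of the link function. For the sigmoid link $m\le e^{-H}$, so this term grows like $\sqrt{(e/\alpha)^HK}$.

We ask whether the two exponentials have to multiply. There is a reason for doubt, because they draw on the same horizon. It takes $j$ transitions for the CVaR weights to magnify a probability by $\alpha^{-j}$. Two trajectories that agree for $j$ steps have returns within $H-j$ of each other. Comparing such siblings should therefore cost $\alpha^{-j}e^{H-j}\le\max\{e,1/\alpha\}^H$.

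Three difficulties stand in the way. (i) The agent cannot reset, and in a large state space it never sees two trajectories with a common prefix. (ii) Partners must be chosen online, with unknown returns and changing policies. (iii) Comparisons constrain only sums of rewards, and ICVaR-HF obtains optimism from them through a nonconvex program.

Our contributions are the following.

- We determine the base $b$ in the rate $\sqrt{b^HK}$ for four protocols, with upper and lower bounds for every entry:

| Protocol | Partner of trajectory $\tau_k$ | $\alpha\le e^{-1}$ | $e^{-1}\le\alpha\le e^{-1/2}$ | $\alpha\ge e^{-1/2}$ |
|---|---|---|---|---|
| Benchmark ($\mathsf B$) | $\tau_0$ | $e/\alpha$ | $e/\alpha$ | $e/\alpha$ |
| Consecutive ($\mathsf C$) | $\tau_0$ or $\tau_{k-1}$ | $e/\alpha$ | $1/\alpha^2$ | $e$ |
| Matching ($\mathsf M$) | $\tau_0$ or an unused earlier one | $1/\alpha$ | $e$ | $e$ |
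| Reuse ($\mathsf R$) | any earlier one | $e$ | $e$ | $e$ |

- We give a greedy online matching rule that achieves the sibling rate without resets or shared prefixes.
- We give a value iteration, ICVaR-Duel, in which every state has its own benchmark. For convex reward classes, its reward computations are convex programs.

## 2 Related Works

**Risk-sensitive RL with Human Feedback.** The closest work is [1], whose model, likelihood confidence sets and treatment of transitions we build on. The change of measure for Iterated CVaR and the rare-chain instance come from [2]. Zhao et al. [3] treat nested risk with two rollouts per round. Their reward term is also a product, of a link constant and an inverse visitation probability. Ni and Lai [4] study static CVaR with corrupted preferences. To our knowledge, the interaction of the two exponentials has not been determined before.

**Saturation of the Link Function.** The least slope can be removed from the leading regret term in logistic bandits [5], and in preference problems where the learner selects the compared responses [6, 7]. With random transitions the learner does not control the returns, and Theorem 2 shows that a factor $e^{H/2}$ remains. The idea of recovering a large difference through a chain of close comparisons is familiar from Bradley–Terry estimation on graphs [8].

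**RL with Trajectory Feedback.** General function classes for preferences were studied in [9, 10], and [10] queries uncertain trajectories repeatedly, which is the idea behind our rule for $\mathsf R$. Wu and Sun [11] obtain efficient risk-neutral algorithms by randomization. Our planner borrows potential-based shaping [12] and the leader–challenger rule of dueling bandits [13]. Splitting a trajectory error into stepwise increments is related to the change-of-measure argument in [14].

## 3 Preliminaries

### 3.1 Iterated CVaR RL

Let $H,K\ge2$ and $\alpha\in(0,1]$. The state and action sets $\mathcal S,\mathcal A$ are finite, but their sizes do not enter the regret bounds. The transition kernels are $P_1,\dots,P_{H-1}$. A reward is a tuple $r=(r_h)_{h\le H}$ with $r_h:\mathcal S\times\mathcal A\to[0,1]$. The return of a trajectory is $r(\tau)=\sum_h r_h(s_h,a_h)$, and the true reward is $r^*$. We write $\nu(f)$ for the mean of $f$ under $\nu$.

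For $p\in\Delta(\mathcal S)$, the standard primal and dual forms of CVaR are
$$\operatorname{CVaR}^\alpha_p(V)=\sup_y\big\{y-\alpha^{-1}p((y-V)^+)\big\}=\min\{q(V):q\in\Delta(\mathcal S),\ q\le p/\alpha\}.\tag{1}$$
This operator is monotone and commutes with adding constants. If $0\le V\le M$, the primal form gives
$$|\operatorname{CVaR}^\alpha_p(V)-\operatorname{CVaR}^\alpha_{p'}(V)|\le M\operatorname{TV}(p,p')/\alpha.\tag{2}$$

For a deterministic Markov policy $\pi$, set $Q_H^\pi=r_H^*$ and
$$Q_h^\pi(s,a)=r_h^*(s,a)+\operatorname{CVaR}^\alpha_{P_h(\cdot|s,a)}(V^\pi_{h+1}),\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)).$$
The optimal values $Q^*,V^*$ use a maximum over actions instead. In episode $k$ the environment chooses $s_{k,1}$, and the agent runs $\pi^k$ and observes $\tau_k$. We define
$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_{k,1}).$$

### 3.2 Comparison Protocols

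A preliminary episode produces the benchmark $\tau_0$. For a pair $x=(\tau,\tau')$ write $r(x)=r(\tau)-r(\tau')$. After episode $k$ the agent may submit one pair $x_k=(\tau_k,\tau_{i_k})$ with $i_k<k$. It receives $o_k\sim\operatorname{Ber}(\sigma(r^*(x_k)))$, where $\sigma(z)=1/(1+e^{-z})$. The protocols differ only in the allowed partners.

- $\mathsf B$: $i_k=0$. This is the protocol of [1].
- $\mathsf C$: $i_k\in\{0,k-1\}$. Here we assume that episodes $2i-1$ and $2i$ have the same initial state.
- $\mathsf M$: $i_k=0$, or $i_k$ has not served as a partner before.
- $\mathsf R$: $i_k$ is unrestricted.

Their bases are
$$b_{\mathsf B}=e/\alpha,\quad b_{\mathsf C}=\min\{e/\alpha,\max\{e,\alpha^{-2}\}\},\quad b_{\mathsf M}=\max\{e,1/\alpha\},\quad b_{\mathsf R}=e.$$

### 3.3 General Function Approximation

**Assumption 1.** The agent knows classes $\mathcal R$ and $\mathcal P$ with $r^*\in\mathcal R$ and $P_h\in\mathcal P$ for all $h$.

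A sequence $x_1,\dots,x_n$ is *$u$-independent* for a class $\mathcal G$ if for each $i$ there are $g,g'\in\mathcal G$ with $\sum_{t<i}(g-g')(x_t)^2\le u^2$ and $|(g-g')(x_i)|>u$. The eluder dimension $\dim_E(\mathcal G)$ is the greatest length of such a sequence over all $u\ge K^{-1/2}$ [15].

Let $d\ge1$ bound the eluder dimension of $\{x\mapsto r(x):r\in\mathcal R\}$. Let $N_R$ be the $1/K$-covering number of $\mathcal R$ in the supremum norm on trajectories. Let $d_P\ge1$ bound the eluder dimension of $\{(s,a,f)\mapsto [Pf](s,a):P\in\mathcal P\}$, where $f:\mathcal S\to[0,1]$. Let $N_P$ be the $1/K$-covering number of $\mathcal P$ in the norm $\sup_{s,a}\|\cdot\|_1$. We set
$$D_R=d\log(eN_R),\qquad D_P=d_P\log(eN_P).$$
The notation $\widetilde O$ hides absolute constants and powers of $\log(HK)$.

## 4 ICVaR-RL with a Choice of Partner

### 4.1 Algorithm ICVaR-Duel

**Reward estimation.** Let $\mathcal L_k(r)=\sum_{i\le k}\log\sigma((2o_i-1)r(x_i))$, summed over the comparisons made, and let $\beta=2\log(KN_R)+4$. Start with $\widehat{\mathcal R}_1=\mathcal R$. After a comparison in episode $k$, set
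$$\widehat{\mathcal R}_{k+1}=\Big\{r\in\widehat{\mathcal R}_k:\mathcal L_k(r)\ge\sup_{r'\in\widehat{\mathcal R}_k}\mathcal L_k(r')-\beta\Big\}.$$
Otherwise the set is unchanged. For a linear functional $\ell$ of the reward, define the seminorm
$$\|\ell\|_k=\sup_{r,r'\in\widehat{\mathcal R}_k}\ell(r-r').$$
The *width* $w_k(\tau,\tau')$ is the seminorm of $r\mapsto r(\tau)-r(\tau')$. It is a pseudometric, is at most $2H$, and does not increase with $k$.

**Transition estimation.** Let $\widehat P_{k,h}\in\mathcal P$ be the least-squares fit of $[Pf_{i,h}](s_{i,h},a_{i,h})$ to $f_{i,h}(s_{i,h+1})$ over $i<k$. Let $\widehat{\mathcal P}_{k,h}$ consist of the kernels whose predictions on these data are within total squared distance
$$\gamma=8\log(2HKN_P)+4+4\sqrt{\log(8HK^3)}$$
of those of $\widehat P_{k,h}$. Define
$$\xi_{k,h}(s,a)=\max_{f:\mathcal S\to[0,1]}\ \sup_{P\in\widehat{\mathcal P}_{k,h}}\big|[(P-\widehat P_{k,h})f](s,a)\big|,$$
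and let $f_{k,h}$ be a maximizer at $(s_{k,h},a_{k,h})$. This is the estimator of [1], with the most uncertain test function in place of the most uncertain threshold. If the transitions are known, take $\widehat P_{k,h}=P_h$ and $\xi_{k,h}=0$.

**Algorithm 1 (ICVaR-Duel).** In episode $k$, with the index $k$ suppressed:

1. Pick any $\widehat r\in\widehat{\mathcal R}_k$. For $h=H,\dots,1$ and all $s,a,s'$, compute the following, omitting all next-step terms and $\xi_h$ when $h=H$:
$$\begin{aligned}
\ell_{h,s,a}(r)&=r_h(s,a)+\textstyle\sum_y\widehat P_h(y|s,a)\,\ell_{h+1,y}(r),\\
\eta_h(s,a,s')&=\big\|\ell_{h+1,s'}-\textstyle\sum_y\widehat P_h(y|s,a)\,\ell_{h+1,y}\big\|,\\
\widehat Q_h(s,a)&=\widehat r_h(s,a)+\operatorname{CVaR}^\alpha_{\widehat P_h(\cdot|s,a)}\big(\widehat V_{h+1}+\eta_h(s,a,\cdot)\big)+H\xi_h(s,a)/\alpha,\\
a^0_h(s)&\in\arg\max_a\widehat Q_h(s,a),\\
a^1_h(s)&\in\arg\max_a\big\{\widehat Q_h(s,a)+\|\ell_{h,s,a}-\ell_{h,s,a^0}\|\big\},\\
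\zeta_h(s)&=\|\ell_{h,s,a^1}-\ell_{h,s,a^0}\|,\qquad \ell_{h,s}=\tfrac12(\ell_{h,s,a^0}+\ell_{h,s,a^1}),\\
\widehat V_h(s)&=\min\big\{2H,\ \widehat Q_h(s,a^1)+\tfrac32\zeta_h(s)\big\}.
\end{aligned}$$
2. Draw independent fair bits $c_1,\dots,c_H$ and run the policy $\pi_h^k=a_h^{c_h}$.
3. Apply the pairing rule below and update the estimates.

The functional $\ell_{h,s}$ is the estimated risk-neutral value of the coin-flipping policy. It serves as the benchmark of state $s$, and every reward bonus measures a difference between two continuations of the same prefix.

### 4.2 Pairing Rules

**Rule $\mathsf B$.** Compare $\tau_k$ with $\tau_0$.

**Rule $\mathsf C$.** Episodes $2i-1$ and $2i$ share the output of Step 1 and use independent bits. Compare $\tau_{2i}$ with $\tau_{2i-1}$. Odd episodes make no comparison and supply no regression data.

**Rule $\mathsf M$.** Let $J=1+\lceil\log_2K\rceil$ and $\theta_l=2^{1-l}$. Keep $J$ pools of trajectories, initially empty. Let $g_k(x)$ be the distance from $0$ to the convex hull of $\{r(x):r\in\widehat{\mathcal R}_k\}$, and put $\widehat\omega_k(x)=e^{-g_k(x)/2}w_k(x)$.

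- If $w_k(\tau_k,\tau_0)>1$, compare $\tau_k$ with $\tau_0$.
- Otherwise draw $l$ uniformly from $\{1,\dots,J\}$. If some $u$ in pool $l$ has $\widehat\omega_k(\tau_k,u)>\theta_l$, compare $\tau_k$ with $u$ and delete $u$. If there is no such $u$, insert $\tau_k$ into pool $l$.

**Rule $\mathsf R$.** Compare $\tau_k$ with the earlier $\tau_i$ that maximizes $w_k(\tau_k,\tau_i)$.

**Computation Efficiency.** Apart from transition estimation, an episode needs one likelihood maximization, $O(H|\mathcal S|^2|\mathcal A|+K)$ linear optimizations over $\widehat{\mathcal R}_k$, and polynomially many arithmetic operations. Since $\mathcal L_k$ is concave, all these programs are convex when $\mathcal R$ is convex.

### 4.3 Regret Upper and Lower Bounds

**Theorem 1.** Under Assumption 1, Algorithm 1 with rule $\mathsf X$ satisfies
$$\mathbb E[\operatorname{Regret}(K)]\le\widetilde O\Big(H^3\sqrt{\alpha^{-H}D_PK}+U_{\mathsf X}\Big),$$
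where
$$\begin{aligned}
U_{\mathsf B}&=H^3\sqrt{b_{\mathsf B}^{H-1}D_RK}, & U_{\mathsf M}&=H^3\sqrt{b_{\mathsf M}^{H-1}D_RK}+H^5D_R(e/\alpha)^{H-1},\\
U_{\mathsf C}&=H^3\sqrt{b_{\mathsf C}^{H-1}D_RK}, & U_{\mathsf R}&=H^3\sqrt{b_{\mathsf R}^{H-1}dD_RK}+H^2d\,\alpha^{-(H-1)}.
\end{aligned}$$
The term containing $D_P$ is absent when the transitions are known.

**Theorem 2.** For every $\alpha,H,K$ and each protocol $\mathsf X$, there is an MDP with known transitions, a fixed initial state, two actions, at most four states and $|\mathcal R|=2$, in which every algorithm has
$$\max_{r^*\in\mathcal R}\mathbb E[\operatorname{Regret}(K)]\ge\frac1{96H}\min\Big\{K,\sqrt{b_{\mathsf X}^{H-1}K}\Big\}.$$

The proofs are in Appendices A and B. With known transitions, and counting the trivial upper bound $HK$, the theorems match up to a factor polynomial in $H$, $D_R$ and $\log K$. This holds for every $K$ under $\mathsf B$ and $\mathsf C$, and for $K\ge(e/\alpha)^{2H}$ under $\mathsf M$ and $\mathsf R$.

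Unknown transitions force regret $\Omega(\sqrt{\alpha^{-(H-1)}K})$ for large $K$ [1, Theorem 4]. The base then becomes $\max\{b_{\mathsf X},1/\alpha\}$, which changes only the last row of the table.

**Comparison to ICVaR-HF.** The base $e/\alpha$ in [1] cannot be improved with a fixed benchmark. Matching lowers it for every $\alpha<1$, although our rule shows each trajectory other than $\tau_0$ at most once. For $\alpha\ge1/e$, matching gives the same base as in the risk-neutral problem. Rule $\mathsf C$ never uses $\tau_0$, so $b_{\mathsf C}$ is also the exact base of the usual two-rollout protocol.

Our bounds hold in expectation and have larger powers of $H$ than those of [1]. Our $d$ refers to reward differences on pairs, whereas [1] states its bound with the eluder dimension of $\mathcal R$. For linear rewards both are at most the feature dimension up to logarithms. For nonlinear classes ours can be larger.

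## 5 Conclusion and Future Works

Risk aversion and preference saturation multiply under a fixed benchmark. When trajectories can be matched, only the larger of the two costs remains in the leading term. Two fresh rollouts lie between these cases, with transitions at $\alpha=e^{-1}$ and $\alpha=e^{-1/2}$. We have not determined the optimal polynomial factors, whether the additive term in $U_{\mathsf M}$ is necessary, or the rates for other link functions.

## References

[1] Y. Chen, Y. Du, P. Hu, S. Wang, D. Wu, L. Huang. Provably efficient iterated CVaR reinforcement learning with function approximation and human feedback. arXiv:2307.02842.

[2] Y. Du, S. Wang, L. Huang. Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path. ICLR, 2023.

[3] Y. Zhao et al. RA-PbRL: Provably efficient risk-aware preference-based reinforcement learning. NeurIPS, 2024.

[4] X. Ni, L. Lai. Robust risk-sensitive reinforcement learning from corrupted human feedback. arXiv:2609.38938.

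[5] L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.

[6] M. Chen, Y. Chen, W. Sun, X. Zhang. Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration. 2025.

[7] C. Zhang, X. Li, Q. Di, W. Zhang, Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

[8] J. Hendrickx, A. Olshevsky, V. Saligrama. Minimax rate for learning from pairwise comparisons in the BTL model. ICML, 2020.

[9] X. Chen, H. Zhong, Z. Yang, Z. Wang, L. Wang. Human-in-the-loop: Provably efficient preference-based reinforcement learning with general function approximation. ICML, 2022.

[10] Y. Wang, Q. Liu, C. Jin. Is RLHF more difficult than standard RL? NeurIPS, 2023.

[11] R. Wu, W. Sun. Making RL with preference-based feedback efficient via randomization. ICLR, 2024.

[12] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

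[13] M. Zoghi, S. Whiteson, R. Munos, M. de Rijke. Relative upper confidence bound for the K-armed dueling bandit problem. ICML, 2014.

[14] Z. Jia, A. Rakhlin, T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. ICML, 2025.

[15] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[16] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.

## Appendix A. Proof of Theorem 1: Regret Upper Bound for Algorithm 1

After concentration and optimism, Lemma 4 bounds the regret by widths of sibling pairs that the agent never observes. Lemma 5 shows how well each pairing rule controls those widths.

### A.1 Concentration Argument

**Lemma 1.** With probability at least $1-2/K$, for all $k$ and $h$ we have $r^*\in\widehat{\mathcal R}_k$, $P_h\in\widehat{\mathcal P}_{k,h}$, and
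$$\sum_{i<k}e^{-|r^*(x_i)|}(r-r')(x_i)^2\le1400H^2\beta\qquad\text{for all }r,r'\in\widehat{\mathcal R}_k.\tag{3}$$

*Proof.* The statement about transitions fails with probability at most $1/K$, by Lemma 7 with $\delta=1/(HK)$.

For rewards, let $A(z)=\log(1+e^z)$ and
$$F(y,z)=-\log\sum_\pm\sqrt{\sigma(\pm y)\sigma(\pm z)}=\tfrac12A(y)+\tfrac12A(z)-A\big(\tfrac{y+z}2\big)\ge0.$$
For a fixed $r$, put
$$Z_k(r)=\tfrac12\big(\mathcal L_k(r)-\mathcal L_k(r^*)\big)+\sum_{i\le k}F(r(x_i),r^*(x_i)).$$
Then $e^{Z_k(r)}$ is a martingale with mean one. The function $\log\sigma$ is 1-Lipschitz and $F$ is $\frac12$-Lipschitz in $y$. Hence moving $r$ by $1/K$ in the supremum norm changes $Z_k(r)$ by at most 2.

By Ville's inequality and a union bound over a net, with probability at least $1-1/K$ we have $Z_k(r)\le\beta/2$ for all $k$ and $r$. On this event $r^*$ is never removed, and every $r\in\widehat{\mathcal R}_k$ satisfies $\sum_{i<k}F(r(x_i),r^*(x_i))\le\beta$.

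The function $F(y,z)$ increases as $y$ moves away from $z$, and $A''(t)\ge e^{-|t|}/4$. For $|y-z|\le2H$ it follows that
$$F(y,z)\ge\frac{e^{-|z|}}{32e}\min\{1,(y-z)^2\}\ge\frac{e^{-|z|}(y-z)^2}{348H^2}.$$
Now (3) follows from $(r-r')^2\le2(r-r^*)^2+2(r'-r^*)^2$. ∎

**Conventions.** Let $T\le K$ be the last episode up to which the conclusions of Lemma 1 hold. The event $\{k\le T\}$ is determined before episode $k$. Later episodes contribute at most $2H$ to the expected regret. From now on, $\sum_k$ runs over $k\le T$, and over even $k$ only under rule $\mathsf C$.

Let $\mathbb E_k$ condition on $s_{k,1}$ and on the history before episode $k$, or before its pair under $\mathsf C$. Let $\mu_k$ be the corresponding conditional law of $\tau_k$. For functions $f_k$ fixed by this conditioning, $\mathbb E\sum_k\mu_k(f_k)=\mathbb E\sum_kf_k(\tau_k)$. We also use two forms of the Cauchy–Schwarz inequality:
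$$\nu(f)\le\sqrt{c\,\mu(f^2)}\ \text{ for probability laws }\nu\le c\mu,\qquad \mathbb E\sum_k\sqrt{z_k}\le\sqrt{K\,\mathbb E\textstyle\sum_kz_k}.\tag{4}$$

Define $\omega_k(x)=e^{-|r^*(x)|/2}w_k(x)$ and $\Xi_k(\tau)=\sum_{h<H}\xi_{k,h}(s_h,a_h)$.

**Lemma 2.** There are deterministic $\mathcal E_R=\widetilde O(H^3D_R)$ and $\mathcal E_P=\widetilde O(H^2D_P)$ with
$$\sum_k\omega_k(x_k)^2\le\mathcal E_R,\qquad\sum_k\Xi_k(\tau_k)^2\le\mathcal E_P,$$
where the first sum is over the comparisons made.

*Proof.* Group the comparisons by $g=\lceil|r^*(x_k)|\rceil\in\{0,\dots,H\}$. By (3), Lemma 6 applies to group $g$ with $G=1400H^2\beta e^g$ and $M=2H$. Within the group, $\omega_k^2\le e^{1-g}w_k^2$. So we may take
$$\mathcal E_R=e(H+1)\big(1+4dH^2+2800\,dH^2\beta\log(2H\sqrt K)\big).$$
For the transitions, apply Lemma 6 at each step with $G=\gamma$ and $M=1$, and use $\Xi_k^2\le H\sum_h\xi_{k,h}^2$. ∎

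### A.2 Optimism

Fix $k\le T$ and suppress it. Put $\Delta=r^*-\widehat r$, so that $|\ell(\Delta)|\le\|\ell\|$ for every functional $\ell$. Define
$$\bar Q_h(s,a)=\widehat Q_h(s,a)+\ell_{h,s,a}(\Delta),\qquad\bar V_h(s)=\widehat V_h(s)+\ell_{h,s}(\Delta).$$

**Lemma 3.** We have $Q_h^*\le\bar Q_h$ and $V_h^*\le\bar V_h\le3H$. Moreover, $\bar Q_H=r_H^*$ and
$$\bar V_h(s)\le\bar Q_h(s,a)+2\zeta_h(s)\qquad\text{for }a\in\{a_h^0(s),a_h^1(s)\},\tag{5}$$
$$\bar Q_h(s,a)\le r_h^*(s,a)+\operatorname{CVaR}^\alpha_{P_h(\cdot|s,a)}\big(\bar V_{h+1}+2\eta_h(s,a,\cdot)\big)+8H\xi_h(s,a)/\alpha\qquad\text{for }h<H.\tag{6}$$

*Proof.* The claims $\bar Q_H=r_H^*$ and $\bar V_h\le3H$ are immediate. We use backward induction for the rest.

Suppose $Q_h^*\le\bar Q_h$. By the choice of $a^1$, every action $a$ satisfies
$$Q_h^*(s,a)\le\widehat Q_h(s,a)+\|\ell_{h,s,a}-\ell_{h,s,a^0}\|+\ell_{h,s,a^0}(\Delta)\le\widehat Q_h(s,a^1)+\tfrac32\zeta_h(s)+\ell_{h,s}(\Delta).$$
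Also $V_h^*(s)\le H\le2H+\ell_{h,s}(\Delta)$. Hence $V_h^*\le\bar V_h$. Inequality (5) follows from $\widehat Q_h(s,a^1)\le\widehat Q_h(s,a^0)$ and $\|\ell_{h,s}-\ell_{h,s,a^i}\|=\zeta_h(s)/2$ for $i=0,1$.

Next suppose $V_{h+1}^*\le\bar V_{h+1}$, and fix $(s,a)$. Moving a constant inside the CVaR gives
$$\bar Q_h(s,a)=r_h^*(s,a)+\operatorname{CVaR}^\alpha_{\widehat P_h(\cdot|s,a)}(\psi)+H\xi_h(s,a)/\alpha,$$
where
$$\psi(s')=\widehat V_{h+1}(s')+\eta_h(s,a,s')+\textstyle\sum_y\widehat P_h(y|s,a)\,\ell_{h+1,y}(\Delta).$$
By the definition of $\eta_h$,
$$0\le V_{h+1}^*\le\bar V_{h+1}\le\psi\le\bar V_{h+1}+2\eta_h(s,a,\cdot)\le7H.$$
The total variation distance between $P_h$ and $\widehat P_h$ at $(s,a)$ is at most $\xi_h(s,a)$. Applying (2) to $V_{h+1}^*$ gives $Q_h^*\le\bar Q_h$. Applying it to $\psi$ gives (6). ∎

### A.3 Regret Decomposition

For $0\le j<H$, a *$j$-bridge* in episode $k$ is a law $\Gamma$ on pairs of trajectories with two properties:

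- both marginals are at most $2\alpha^{-j}\mu_k$;
- $|r^*(\tau)-r^*(\tau')|\le H-j$ almost surely.

Let $W_{k,j}$ be the supremum of $\Gamma(w_k)$ over all $j$-bridges.

**Lemma 4.** For $k\le T$,
$$\mathbb E_k\big[(V_1^*-V_1^{\pi^k})(s_{k,1})\big]\le4\sum_{j=0}^{H-1}W_{k,j}+27H^2\sqrt{\alpha^{-H}\mu_k(\Xi_k^2)}.$$

*Proof.* Fix the bits, and hence the policy $\pi$. At $(s,\pi_h(s))$, let $q_h\le P_h/\alpha$ attain the minimum in (1) for $V_{h+1}^\pi$. Then for every $V$,
$$\operatorname{CVaR}^\alpha_{P_h}(V)-\operatorname{CVaR}^\alpha_{P_h}(V_{h+1}^\pi)\le q_h(V-V_{h+1}^\pi).$$
Let $\nu$ be the trajectory law under $\pi$ and $(q_h)$, averaged over the bits. Iterating (5) and (6) bounds the left side of the lemma by
$$2\sum_{h\le H}\nu(\zeta_h)+2\sum_{h<H}\nu(\eta_h)+\frac{8H}\alpha\nu(\Xi).\tag{7}$$
On prefixes containing $j$ transitions we have $\nu\le\alpha^{-j}\mu$, because this holds for each value of the bits. Since the bits are independent, $\mu$ is the law of a randomized Markov policy.

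Define $\ell^\circ$ by the recursion for $\ell$, with the same actions $a^0,a^1$ but with $P$ in place of $\widehat P$. These functionals are the expected remaining returns under $\mu$. For a reward $r$, replacing $\widehat P_h$ by $P_h$ in one backup changes the value by at most $H\xi_h$. Telescoping gives
$$\|\ell_{h,s}-\ell^\circ_{h,s}\|\le2H\,\mu(\Xi\mid\text{prefix})\tag{8}$$
for every prefix that ends in $s_h=s$ and has positive probability. The same holds for $\ell_{h,s,a}$ and prefixes ending in $(s_h,a_h)=(s,a)$.

We now construct two couplings. In each, partial trajectories are completed according to $\mu$.

*For $\zeta_h$.* Draw a prefix up to $s_h$ from $\nu$. Continue it with $a^1_h(s_h)$ to obtain $\tau$, and with $a^0_h(s_h)$ to obtain $\tau'$. Each of these actions has probability at least $1/2$ under $\mu$, and the first $h-1$ rewards agree. So this is an $(h-1)$-bridge. Given the prefix, the mean of $r(\tau)-r(\tau')$ is $(\ell^\circ_{h,s_h,a^1}-\ell^\circ_{h,s_h,a^0})(r)$.

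*For $\eta_h$.* Draw a prefix up to $s_{h+1}$ from $\nu$ and complete it to $\tau$. Obtain $\tau'$ by completing only the part up to $(s_h,a_h)$. This is an $h$-bridge. Given the prefix, the mean of $r(\tau)-r(\tau')$ is
$$r_h(s_h,a_h)+\ell^\circ_{h+1,s_{h+1}}(r)-\ell^\circ_{h,s_h,a_h}(r).$$
With $\ell$ in place of $\ell^\circ$, this is the functional that defines $\eta_h$.

By Jensen's inequality for the seminorm, (8) and (4), each of $\nu(\zeta_{j+1})$ and $\nu(\eta_j)$ is at most
$$\Gamma\big(w(\tau,\tau')+2H\Xi(\tau)+2H\Xi(\tau')\big)\le W_{k,j}+4H\sqrt{2\alpha^{-j}\mu(\Xi^2)},$$
where $\Gamma$ is the corresponding $j$-bridge. Finally, $\Xi$ depends on only $H-2$ transitions, so $\nu(\Xi)\le\sqrt{\alpha^{-(H-2)}\mu(\Xi^2)}$. Substitute into (7) and use $16\sqrt2H^2+8H\le27H^2$. ∎

### A.4 Analysis of the Pairing Rules

**Lemma 5.** For each $j$, the quantity $\mathbb E\sum_kW_{k,j}$ is at most an absolute constant times
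$$\begin{array}{ll}
\mathsf B:&\sqrt{\alpha^{-j}e^HK\mathcal E_R},\\[2pt]
\mathsf C:&\sqrt{\min\{\alpha^{-j}e^H,\ H\alpha^{-2j}e^{H-j}\}\,K\mathcal E_R},\\[2pt]
\mathsf M:&\sqrt{\alpha^{-j}e^{H-j}JK\mathcal E_R}+H\alpha^{-j}e^H\mathcal E_R,\\[2pt]
\mathsf R:&\sqrt{d\,e^HK\mathcal E_R}+Hd\,\alpha^{-j}\log(HK).
\end{array}$$

*Proof.* Call $\lambda(\tau)=\lfloor r^*(\tau)\rfloor\in\{0,\dots,H\}$ the *level* of $\tau$. Throughout, $(\tau,\tau')$ is drawn from a $j$-bridge $\Gamma$.

**Rule $\mathsf B$.** The triangle inequality through $\tau_0$ and (4) give
$$W_{k,j}\le2\sqrt{2\alpha^{-j}e^H\mu_k(\omega_k(\cdot,\tau_0)^2)}.$$
Sum over $k$ using (4) and Lemma 2.

**Rule $\mathsf C$.** Let $\Phi_k=(\mu_k\otimes\mu_k)(\omega_k^2)$. The submitted pair has law $\mu_k\otimes\mu_k$, so $\mathbb E\sum_k\Phi_k\le\mathcal E_R$. The triangle inequality through an independent draw from $\mu_k$ gives
$$W_{k,j}\le2\sqrt{2\alpha^{-j}e^H\Phi_k}.$$

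For the second bound, let $\nu,\nu'$ be the marginals of $\Gamma$, and put $p_y=\nu(\lambda=y)$. Given $(\tau,\tau')$, draw $u$ from $\nu$ conditioned on $\lambda(u)=\lambda(\tau)$. The returns of $u$ and $\tau'$ then differ by at most $H-j+1$. With respect to $\nu\otimes\nu'$, the pair $(u,\tau')$ has density
$$\rho(u,\tau')=\Gamma(\lambda(\tau)=y\mid\tau')/p_y,\qquad y=\lambda(u).$$
Its second moment satisfies
$$(\nu\otimes\nu')(\rho^2)=\sum_{y:p_y>0}\frac{\nu'\big(\Gamma(\lambda(\tau)=y\mid\tau')^2\big)}{p_y}\le\sum_{y:p_y>0}1\le H+1.$$
Since $\nu\otimes\nu'\le4\alpha^{-2j}\mu_k\otimes\mu_k$, the Cauchy–Schwarz inequality bounds the mean of $w_k(u,\tau')$ by
$$\sqrt{4(H+1)\alpha^{-2j}e^{H-j+1}\Phi_k}.$$
The same argument, with $\tau$ in the role of $\tau'$, bounds the mean of $w_k(u,\tau)$. Adding the two bounds $W_{k,j}$. Now sum over $k$.

**Rule $\mathsf M$.** Call $\tau$ *located* in episode $k$ if $w_k(\tau,\tau_0)\le1$. The confidence sets are nested. Hence pool members remain located, $\widehat\omega_k$ does not increase with $k$, and any two members of pool $l$ satisfy $\widehat\omega_k\le\theta_l$.

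We have $|r^*(x)|-w_k(x)\le g_k(x)\le|r^*(x)|$. On located pairs this gives $\omega_k\le\widehat\omega_k\le e\,\omega_k$. If $n_l$ is the number of deletions from pool $l$ up to episode $T$, Lemma 2 yields
$$\sum_ln_l\theta_l^2\le e^2\mathcal E_R.\tag{9}$$

Call a located $\tau$ *$l$-covered* if, at the start of the episode, pool $l$ contains some $u$ with $\lambda(u)=\lambda(\tau)$ and $\widehat\omega_k(\tau,u)\le\theta_l$. Suppose that $\tau_k$ is located, is assigned to pool $l$, and is not $l$-covered. Then it either causes a deletion or is inserted at a level that the pool lacks. A level can become empty again only through a deletion. So there are at most $2n_l+H+1$ such episodes.

For located $\tau$, define $\chi_k(\tau)\ge0$ by
$$\chi_k(\tau)^2=\theta_J^2+\sum_{l=1}^J\theta_l^2\,\mathbf 1\{\tau\text{ is not }l\text{-covered}\},$$
and set $\chi_k(\tau)=0$ otherwise. The pool index is uniform and independent of $\tau_k$. With (9), we obtain
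$$\mathbb E\sum_k\mu_k(\chi_k^2)\le K\theta_J^2+J\,\mathbb E\sum_l\theta_l^2(2n_l+H+1)=O(J\mathcal E_R).\tag{10}$$

Put $g=H-j$. Suppose that $\tau,\tau'$ are $l$-covered by $u,u'$. Their levels differ by at most $g$, so $|r^*(u)-r^*(u')|\le g+1$. Therefore
$$w_k(\tau,\tau')\le w_k(\tau,u)+w_k(u,u')+w_k(u',\tau')\le3e^{(g+1)/2}\theta_l\le5e^{g/2}\theta_l.$$
For located pairs the final bound also holds with $l=0$, since $w_k\le2=\theta_0$.

Take the largest $l\in\{0,\dots,J\}$ such that both trajectories are covered at every index $1,\dots,l$. Then $\theta_l\le2(\chi_k(\tau)+\chi_k(\tau'))$. Bounding $w_k$ by $2H$ when either trajectory is not located, we get
$$W_{k,j}\le20\sqrt{2\alpha^{-j}e^{H-j}\mu_k(\chi_k^2)}+8H\alpha^{-j}\mu_k(\text{not located}).$$
An unlocated $\tau_k$ is compared with $\tau_0$ and has $\omega_k(x_k)^2>e^{-H}$. This happens at most $e^H\mathcal E_R$ times. Summing with (4) and (10) proves the claim.

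**Rule $\mathsf R$.** Let $v_k=\max_{i<k}w_k(\tau_i,\tau_0)$. The triangle inequality through $\tau_k$ gives $v_k\le2w_k(x_k)$, so
$$\sum_kv_k\le2\sqrt{e^HK\mathcal E_R}.$$
Round $v_k$ up to the nearest number $\bar v_k$ of the form $2^nK^{-1/2}$ with integer $n\ge0$. Then $\bar v_k\le2v_k+K^{-1/2}$, and $\bar v_k$ takes $O(\log(HK))$ values. Call $\tau$ *novel* if $w_k(\tau,\tau_0)>\sqrt d\,\bar v_k$.

For a given value $\bar v$, at most $d$ episodes have a novel $\tau_k$. Otherwise, consider the first $d+1$ of them. In each one, two members of $\widehat{\mathcal R}_k$ differ by more than $\sqrt d\,\bar v$ on $(\tau_k,\tau_0)$. They differ by at most $\bar v$ on each of the at most $d$ preceding pairs. These $d+1$ pairs would be $\sqrt d\,\bar v$-independent, a contradiction.

The triangle inequality through $\tau_0$ gives
$$W_{k,j}\le2\sqrt d\,\bar v_k+8H\alpha^{-j}\mu_k(\text{novel}).$$
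Summing over $k$ finishes the proof. ∎

### A.5 Regret Summation

*Proof of Theorem 1.* Sum Lemma 4 over $k$. Under rule $\mathsf C$, the two episodes of a pair have the same expected regret, and an unpaired last episode costs at most $H$.

By (4) and Lemma 2, the transition terms total
$$O\big(H^2\sqrt{\alpha^{-H}K\mathcal E_P}\big)=\widetilde O\big(H^3\sqrt{\alpha^{-H}D_PK}\big).$$
They vanish when the transitions are known.

For $0\le j<H$ we have
$$\alpha^{-j}e^H\le e\,(e/\alpha)^{H-1},\qquad\alpha^{-tj}e^{H-j}\le e\max\{e,\alpha^{-t}\}^{H-1}\quad(t=1,2).$$
Insert these into Lemma 5, sum over $j$, and use $\mathcal E_R=\widetilde O(H^3D_R)$. This gives the four terms $U_{\mathsf X}$. ∎

## Appendix B. Proof of Theorem 2: Regret Lower Bound

Both instances have $\mathcal R=\{r^+,r^-\}$, so $d=1$ and $N_R\le2$. Since $\sigma'(t)\le e^{-|t|}$,
$$\operatorname{KL}\big(\operatorname{Ber}(\sigma(y))\,\|\,\operatorname{Ber}(\sigma(z))\big)\le\tfrac12(y-z)^2\max_{t\text{ between }y,z}e^{-|t|}.\tag{11}$$

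We use Le Cam's two-point argument in the following form. Suppose every policy loses at least $c$ under one of the two rewards, and the two laws of the interaction have KL divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence the regret, averaged over the two rewards, is at least $cK/4$. Only comparisons contribute to the divergence, because the transitions are the same under both rewards.

### B.1 A Lottery Instance

There are three absorbing states, *low*, *middle* and *high*. At the initial state, one action leads to *middle*. The other leads to *low* with probability $\alpha/H$ and to *high* otherwise. The first reward is zero, and the remaining rewards are as follows.

- *High* pays 1 per step, for a return of $H-1$.
- *Low* pays only at step $H$, where it pays $\frac12\pm\varepsilon$ under $r^\pm$.
- *Middle* pays equal amounts that total $v=(1-\frac1H)(H-1)+\frac1{2H}\in[H-2,H-1]$.

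The lottery has value $v\pm\varepsilon/H$, so the wrong action loses $\varepsilon/H$.

A comparison depends on the sign only if exactly one of its trajectories visits *low*. In that case the returns differ by at least $H-3$. By (11), the total divergence is at most $2\varepsilon^2e^{3-H}K$. This is below $1/2$ for $\varepsilon=\frac18\min\{1,\sqrt{e^{H-1}/K}\}$. In every protocol, the average regret is therefore at least
$$\frac1{32H}\min\big\{K,\sqrt{e^{H-1}K}\big\}.\tag{12}$$
This proves the theorem for $\mathsf R$.

### B.2 A Ladder Instance

There is an initial state *bad* and an absorbing state *good*. The actions are $a=\pm1$. Whatever the action, the agent remains in *bad* with probability $\alpha/2$ at the first transition and with probability $\alpha$ at each later one.

*Good* pays 1 per step. *Bad* pays nothing before step $H$, and pays $\frac12\pm a\varepsilon$ at step $H$ under $r^\pm$. By (1),
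$$V_1^\pi=\tfrac12r_H^*\big(\textit{bad},\pi_H(\textit{bad})\big)+\tfrac12(H-1).$$
So the wrong final action loses $\varepsilon$.

Let $Y_k$ be the number of steps that $\tau_k$ spends in *bad*. These variables are i.i.d., with $\Pr(Y_k\ge j)\le\alpha^{j-1}$. The return is $H-Y_k$ if $Y_k<H$, and lies in $[0,1]$ otherwise. By (11), a comparison of trajectories with values $Y,Y'$ contributes divergence at most $8e\varepsilon^2I(Y,Y')$, where
$$I(Y,Y')=\mathbf 1\{\max(Y,Y')=H\}\,e^{-(H-\min(Y,Y'))}.$$

Condition on $Y_0=1$, which has probability at least $1/2$ under both rewards. We bound the expected sum of $I$ over all comparisons.

- Under $\mathsf B$, it is at most $K(\alpha/e)^{H-1}$.
- Under $\mathsf C$, consecutive pairs add at most
$$2K\alpha^{H-1}\sum_{j=1}^H\alpha^{j-1}e^{-(H-j)}\le2HK\max\{\alpha^2,\alpha/e\}^{H-1}.$$
- Under $\mathsf M$, each trajectory with $Y_k=H$ appears in at most two comparisons. So the sum is at most $2K\alpha^{H-1}$.

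In each case the sum is at most $3HK/z^{H-1}$, where $z$ equals $e/\alpha$, $\min\{e/\alpha,\alpha^{-2}\}$ and $1/\alpha$ respectively.

Take $\varepsilon=\frac1{12}\min\{1,\sqrt{z^{H-1}/(HK)}\}$. The conditional divergence is then at most $24e/144<1/2$. Accounting for the conditioning, the average regret is at least
$$\frac{K\varepsilon}8=\frac1{96}\min\big\{K,\sqrt{z^{H-1}K/H}\big\}.\tag{13}$$
For these three protocols $b_{\mathsf X}=\max\{e,z\}$. Use (12) if $z\le e$, and (13) otherwise. ∎

## Appendix C. Auxiliary Lemmas

The first lemma is the counting argument of [15, Proposition 3], in the squared form of [1, Lemma 9].

**Lemma 6.** Let $\dim_E(\mathcal G)\le d$, $n\le K$ and $M\ge1$. Suppose that for each $i\le n$ the functions $g_i,g_i'\in\mathcal G$ satisfy $\sum_{t<i}(g_i-g_i')(x_t)^2\le G$ and $w_i:=|(g_i-g_i')(x_i)|\le M$. Then
$$\sum_iw_i^2\le1+dM^2+2dG\log(M\sqrt K).$$
Consequently, the same bound holds when each $w_i$ is a supremum over such pairs.

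*Proof.* Fix $u\ge K^{-1/2}$ and process the indices with $w_i>u$ in order. Append $x_i$ to the first list on which the squares of $g_i-g_i'$ sum to at most $u^2$, opening a new list if necessary. At most $G/u^2$ lists can fail this test. Each list is $u$-independent. Hence $\#\{i:w_i>u\}\le(G/u^2+1)d$. Integrate this count against $2u\,du$ over $[K^{-1/2},M]$. The range $u<K^{-1/2}$ contributes at most 1. ∎

**Lemma 7** ([15, Proposition 2]; see also [16] and [1, Lemma 22]). Let $\mathcal G$ be a class of $[0,1]$-valued functions with $1/K$-covering number $N$ in the supremum norm. Let $(X_i,Y_i)$ be an adapted sequence with $Y_i\in[0,1]$ and $\mathbb E[Y_i\mid X_i,\text{past}]=g^*(X_i)$ for some $g^*\in\mathcal G$. Let $\widehat g_t$ be a least-squares fit to the first $t$ points. With probability at least $1-\delta$, for all $t\le K$,
$$\sum_{i\le t}(\widehat g_t-g^*)(X_i)^2\le8\log(2N/\delta)+4+4\sqrt{\log(8K^2/\delta)}.$$
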